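# Cross-validation of kernel regression estimators for densely observed random fields: a sharp dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study leave-one-out cross-validation for the Nadaraya–Watson estimator when a stationary field on $\mathbb R^d$ is observed on lattices that become dense in growing domains. The covariate is $p$-dimensional and locally nondeterministic with index $H$. We assume smooth regression and density functions, regular two-point densities, errors with all moments, mixing faster than any power, at most polynomial infill, and bandwidths in a polynomial range. If $Hp<d$, cross-validation attains the error of the optimal deterministic bandwidth up to a term of smaller order, at every such infill rate. For Matérn covariates, positively correlated Gaussian errors independent of them, and the normal kernel, the condition $Hp<d$ is sharp. If $Hp=d$, we compute the limiting factor of inefficiency. If $Hp>d$, we find the exact infill threshold for optimality, and the exact order that a deleted neighbourhood must exceed to restore it. Beyond the threshold, denser sampling increases the error. If the errors have no nugget effect and the search includes small enough bandwidths, the fitted values eventually become inconsistent.

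*Key words:* cross-validation, bandwidth, regression estimator, random field, α-mixing, local nondeterminism, infill asymptotics, increasing domain asymptotics

*MSC:* 62G08, 62M40, 62G20

## 1. Introduction

The bandwidth of a kernel regression estimator is usually chosen by leave-one-out cross-validation. For independent observations this choice is asymptotically optimal (Härdle and Marron, 1985). For dependent observations there are two opposite findings. With a random design and a mixing sequence, cross-validation and its variants remain optimal; see Härdle and Vieu (1992), Xia and Li (2002) and, for densities, Hart and Vieu (1990). For a trend observed with positively correlated errors, cross-validation follows the noise (Altman, 1990; Hart, 1991).

In this paper $(X_t,Y_t)$, $t\in\mathbb R^d$, is a strictly stationary field with $X_t\in\mathbb R^p$. We estimate $r(x)=E(Y_t\mid X_t=x)$ by

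$$r_h(x)=\frac{\sum_{t\in\mathcal D}Y_tK_h(x-X_t)}{\sum_{t\in\mathcal D}K_h(x-X_t)},\qquad K_h=h^{-p}K(\cdot/h).$$

Here $\mathcal D$ is a lattice of spacing $1/\Lambda$ in a growing rectangle $T$, and $\Lambda$ may grow as well. This infill-increasing setting has features of both situations above. The design is random, but neighbouring sites have nearly equal covariates and may have nearly equal errors.

For $p=1$, Karácsony and Filzmoser (2010), following the work of Fazekas and Chuprunov (2006) on densities, proved that $r_h$ is asymptotically normal in this setting. The limiting covariance is the sum of a discrete part, which depends on $h$, and a continuous part, which does not. Their bandwidth is deterministic. We ask whether the data can choose it.

The answer depends on the sign of $Hp-d$. The exponent $H$ measures the roughness of the covariate: the joint density of $(X_0,X_u)$ is at most of order $|u|^{-Hp}$ for small $u$. Thus $Hp<d$ is a condition of the type of Castellana and Leadbetter (1986). Under the assumptions of Section 2 we prove the following.

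* If $Hp<d$, leave-one-out cross-validation is optimal at every polynomial infill rate. Dependence biases the criterion, but only by a shift that is asymptotically free of $h$. Under dense sampling, the selected bandwidth automatically makes both the bias and the discrete part of the covariance negligible.
* If $Hp>d$, in the Matérn model, it is optimal if and only if $\Lambda^{H(4+p)-d}=o(|T|)$. Under denser sampling it selects a bandwidth of order $\Lambda^{-H}$, if the search range allows this. Its error then has order $\Lambda^{Hp-d}/|T|$, which increases with $\Lambda$.
* If $Hp=d$ and $\Lambda=|T|^{\gamma+o(1)}$, in the same model, it loses the factor $\max(1,4H\gamma)$.

The optimality results cited above concern a fixed sampling step. In that case the dependence contributes a lower order term to the risk, whereas here it can be the leading term. Sköld (2001) corrects the bias that dependence causes in the criterion. The three regimes of the variance are known for densities in continuous time (Blanke and Bosq, 2000). Deleting a neighbourhood of the validation site is also an old idea (Hart and Vieu, 1990; Chu and Marron, 1991; Burman et al., 1994). Whether this should be done with spatial data is debated, mainly for the purpose of assessing prediction error; see Roberts et al. (2017), Wadoux et al. (2021), Brenning and Suesse (2026) and the preprint arXiv:2612.07170. To my knowledge, the dichotomy for bandwidth selection and the thresholds below are new.

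Section 2 contains the notation and the results. The proofs are in Section 3. In Section 4 the assumptions are verified for standard Gaussian fields and the thresholds are illustrated.

## 2. Notation and the main results

We write $|u|$ for the maximum norm on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_k$ for the $L_k$-norm of a random variable. The letters $c,C$ denote positive constants, and $a\asymp b$ means $c\le a/b\le C$. The index $n$ is often omitted.

The domain $T=T_n$ is a closed rectangle with integer vertices, edges parallel to the axes, and volume $|T|$. For a positive integer $\Lambda=\Lambda_n$, put $\mathcal D=T\cap(\mathbb Z/\Lambda)^d$ and $N=|\mathcal D|$. We assume that

$$\text{every edge of }T\text{ tends to }\infty,\qquad N\le |T|^{C}.\tag{1}$$

Then $N\sim|T|\Lambda^d$. Sums over $s,t$ run over $\mathcal D$, and sums over $u$ run over $(\mathbb Z/\Lambda)^d$.

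The kernel $K$ is a positive, symmetric Schwartz density with identity covariance matrix. The weight $w\ge0$ is smooth and compactly supported. Let $g$ be the density of $X_0$, and put $\varepsilon_t=Y_t-r(X_t)$ and $\varphi=w/g$. Let $\alpha(\ell)$ be the supremum of the α-mixing coefficients between the values of the field on two finite sets at distance at least $\ell$. We fix $H>0$ and use the following conditions.

**(C1)** For every $k$, $\alpha(\ell)=O(\ell^{-k})$ and $E|\varepsilon_0|^k<\infty$.

**(C2)** The functions $r$, $g$ and all their derivatives are bounded, $g>0$ on the support of $w$, and $E(\varepsilon_0^2\mid X_0=y)g(y)$ is bounded.

**(C3)** For every $k$ there is $C_k$ with the following property. To each set $F$ of at most $k$ sites there corresponds a set $F'$ of at most $C_k$ sites such that, for $t\notin F'$, the conditional density of $X_t$ given $(X_s)_{s\in F}$ is at most $C_k\min\{1,\operatorname{dist}(t,F')\}^{-Hp}$.

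**(C4)** For $u\ne0$ the signed measure $E(\varepsilon_u\varepsilon_0;X_u\in dy,X_0\in dz)$ has a density $c_u(y,z)$. For some $a\ge Hp$ and all $|u|\le1$, this density is bounded by $C|u|^{-Hp}$ and has Lipschitz constant at most $C|u|^{-a}$. For $|u|>1$ both quantities are at most $C|u|^{-d-1}$.

Condition (C3) is a form of local nondeterminism (cf. Pitt, 1978). The errors need not be independent of the covariates.

For $0\le b=b_n\le1$, let $r_{h,t}$ be the estimator computed from the sites $s$ with $|s-t|>b$. Define

$$\mathrm{CV}_b(h)=\frac1N\sum_t w(X_t)\{Y_t-r_{h,t}(X_t)\}^2 .$$

The case $b=0$ is leave-one-out cross-validation. The errors of estimation are

$$\mathrm{ISE}(h)=\int(r_h-r)^2wg,\qquad \mathrm{ASE}(h)=\frac1N\sum_t w(X_t)\{r_h(X_t)-r(X_t)\}^2 .$$

Their natural scale is $R(h)=h^4+V(h)$, where

$$V(h)=\frac1N\sum_{|u|\le1}\min(h^{-p},|u|^{-Hp}).$$

Put $q=p-d/H$ and $m(h)=\log\{1/\max(h,\Lambda^{-H})\}$. Comparison with integrals gives, for $h\le1$,

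$$V(h)\asymp\frac1{Nh^p}+\frac1{|T|}\times\begin{cases}1,&Hp<d,\\ 1+m(h),&Hp=d,\\ h^{-q},&Hp>d.\end{cases}\tag{2}$$

The bandwidth $\hat h_b$ is the smallest minimizer of $\mathrm{CV}_b$ over an interval $I=[h_-,h_+]$. We assume that, for some fixed $\eta>0$,

$$h_+\le N^{-\eta},\qquad V(h_-)\le N^{-\eta}.\tag{3}$$

Let $B=\frac12\nabla^2r+\nabla r\cdot\nabla g/g$. We assume that the constants

$$\beta=\int B^2wg,\qquad A=E\{\varepsilon_0^2\varphi(X_0)\}\int K^2$$

are positive. Introduce the quadratic forms

$$Q(h)=\frac1{N^2}\sum_{s,t}\varepsilon_s\varepsilon_t\varphi(X_t)(K*K)_h(X_s-X_t),$$

$$Q_b(h)=\frac1{N^2}\sum_{|s-t|>b}\varepsilon_s\varepsilon_t\varphi(X_t)K_h(X_s-X_t).$$

Put $\Theta=EQ$, $\Theta_b=EQ_b$ and $L(h)=\beta h^4+\Theta(h)$.

**Theorem 1.** *Assume (C1)–(C4), (1) and (3). There are $c>0$ and random variables $C_n,Z_n,\zeta_n$, not depending on $h$, such that uniformly in $h\in I$*

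$$\mathrm{ISE}(h)=L(h)+2h^2Z_n+\zeta_n+O_P(N^{-c}R(h)),\tag{4}$$

$$\mathrm{CV}_b(h)=C_n+L(h)-2\Theta_b(h)+O_P(N^{-c}R(h)).\tag{5}$$

*Relation (4) also holds for ASE. The variables $Z_n$ and $\zeta_n$ are centred, and $Z_n=O_P(|T|^{-1/2})$. Moreover, $\limsup_n P\{|\zeta_n|>xV(h_+)\}\le C/x$ for all $x>0$, with $C$ independent of $I$.*

Thus $L$ is the asymptotic mean integrated squared error. Let $h_{\rm opt}$ minimize it over $I$, and put

$$\mathcal E_n(b)=\mathrm{ISE}(\hat h_b)/\mathrm{ISE}(h_{\rm opt}).$$

We call $\hat h_b$ *optimal* if $\mathcal E_n(b)\to1$ in probability. Let

$$M(h)=\beta h^4+\frac A{Nh^p},\qquad \mu(f)=\frac1N\sum_t\varepsilon_tf(X_t).$$

Denote by $h^*\asymp N^{-1/(4+p)}$ the minimizer of $M$ over $(0,\infty)$, and put $\rho_n=M(h^*)+1/|T|$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $Hp<d$ and $h_-\le h^*=o(h_+)$. The following statements hold for every choice of $b$, including $b=0$.*

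*(i) $\mathrm{ISE}(\hat h_b)=\mathrm{ISE}(h_{\rm opt})+o_P(\rho_n)$.*

*(ii) Suppose that $\liminf|T|\operatorname{var}\mu(f)>0$ for some smooth $f$ with compact support in $\{w>0\}$. Then $\hat h_b$ is optimal.*

*(iii) Let $h_n\in I$ be deterministic, with $\Lambda^dh_n^p\to\infty$ and $|T|h_n^4\to0$. Then, whenever $g(x)>0$,*

$$r_{\hat h_b}(x)=r_{h_n}(x)+o_P(|T|^{-1/2}).$$

**Remark 1.** For $p=1$, the two conditions in (iii) are the bandwidth conditions (4) and (5) of Karácsony and Filzmoser (2010), in the case where the discrete part of their covariance vanishes. Whenever their Theorem 1 also applies to $h_n$, it therefore holds with the cross-validated bandwidth. No bias correction or deliberate undersmoothing is needed.

For the converse results we use the following model.

**Model (G).** The coordinates of $X$ are independent, identically distributed, centred Gaussian fields with Matérn covariance of smoothness $H\in(0,1)$. They are scaled so that $E(X^1_u-X^1_0)^2\sim\|u\|^{2H}$ as $u\to0$. The error field is centred, stationary, Gaussian, independent of $X$, and satisfies (C1). Its covariance $\varrho$ is nonnegative, $\varrho(0)=\sigma^2$, and $\varrho(u)\to\tau\in(0,\sigma^2]$ as $u\to0$, $u\ne0$. The function $r$ is as in (C2), $\beta>0$, and $K$ is the standard normal density.

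Example 1 shows that (G) implies (C1)–(C4) and the hypothesis of Theorem 2(ii). For $Hp>d$ put

$$h^\circ=\max\{N^{-1/(4+p)},|T|^{-1/(4+q)}\},\qquad \omega_n=|T|/\Lambda^{H(4+p)-d}.$$

For $\lambda>0$ define

$$S_j(\lambda)=\sum_{k\in\mathbb Z^d\setminus\{0\}}(j\lambda^2+\|k\|^{2H})^{-p/2},$$

$$F(\lambda)=\sigma^2(2\lambda^2)^{-p/2}+\tau S_2(\lambda),\qquad\Psi=F-2\tau S_1.$$

**Theorem 3.** *Assume (G), (1) and $Hp>d$. In (i) and (ii), assume also (3), $h_-=o(h^\circ)$ and $h^\circ=o(h_+)$.*

*(i) The bandwidth $\hat h_b$ is optimal if and only if*

$$\max(b,1/\Lambda)^H/h^\circ\to\infty.\tag{6}$$

*In particular, leave-one-out cross-validation is optimal if and only if $\omega_n\to\infty$.*

*(ii) Let $\omega_n\to0$ and $h_-=o(\Lambda^{-H})$. Then the distance of $\Lambda^H\hat h_0$ from the nonempty compact set $\operatorname{argmin}\Psi\subset(0,\infty)$ tends to zero in probability. With probability tending to one,*

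$$\mathrm{ISE}(\hat h_0)\asymp\Lambda^{Hp-d}/|T|,\qquad \mathcal E_n(0)\asymp\omega_n^{-q/(4+q)}\to\infty .$$

*(iii) Let $\tau=\sigma^2$ and $\Lambda^{Hp-d}/|T|\to\infty$. Let $\hat h$ be any data-dependent bandwidth with $\mathrm{CV}_0(\hat h)\le \mathrm{CV}_0(\Lambda^{-H})$. Then $\mathrm{ASE}(\hat h)\to\sigma^2\int wg>0$ in probability.*

**Theorem 4.** *Assume (G), (1), (3), $Hp=d$ and $\log\Lambda/\log|T|\to\gamma>0$. Let $I$ contain $\Lambda^{-H}$ and $|T|^{-1/4}$. Then $\mathcal E_n(0)\to\max(1,4H\gamma)$ in probability. For fixed $b>0$, the bandwidth $\hat h_b$ is optimal.*

**Remark 2.** In model (G), with the search intervals specified above, leave-one-out cross-validation is thus optimal at all polynomial infill rates if and only if $Hp<d$. By (6), the deleted neighbourhood need not cover the range of dependence. Its radius may even tend to zero.

**Remark 3.** In Theorem 3(ii), condition (3) forces $\Lambda^{Hp-d}\le|T|^{1-c}$ for some $c>0$. Parts (ii) and (iii) therefore leave a narrow range around $\Lambda^{Hp-d}=|T|$. There we prove only the failure of optimality given by (i).

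## 3. Proofs of the main theorems

We use two known results.

**Theorem A** (Davydov's inequality; Doukhan, 1994, Section 1.2.2). *If the σ-algebras generated by $\xi$ and $\xi'$ have mixing coefficient $\alpha$, then $|\operatorname{cov}(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$.*

**Theorem B** (a special case of Jenish and Prucha, 2009, Theorem 1). *Let $\xi_{n,i}$, $i\in D_n\subset\mathbb Z^d$, be centred variables, with $|D_n|\to\infty$. Suppose that their moments of every order are uniformly bounded, and that their mixing coefficients decay faster than any power, uniformly in $n$. If $\liminf|D_n|^{-1}\operatorname{var}\sum_i\xi_{n,i}>0$, then the standardized sum converges in distribution to $\mathcal N(0,1)$.*

Following Erdős et al. (2013), write $\xi\prec a$ if $P(|\xi|>N^\epsilon a)=O(N^{-k})$ for all $\epsilon,k>0$. This relation survives union bounds over polynomially many variables. In particular, $\max_t|\varepsilon_t|\prec1$. We write $N^{-\infty}$ for a quantity that is $O(N^{-k})$ for every $k$.

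Let $P_n$ be the empirical distribution of the $X_t$, and let $P_X$ be the law of $X_0$. Let $\mathcal F_h$ be the class of functions with $\sup|f|\le C_0h^{-p}$ and $\int|f|\le C_0$, where $C_0$ is any fixed constant. In the lemmas, $h_-/2\le h\le h_+$. Note that $V$ is nonincreasing, $V(h/2)\le2^pV(h)$, and

$$V(h)\ge c/|T|,\qquad V(h)\ge1/(Nh^p).$$

By the Cauchy–Schwarz inequality, (C2) and (C4), for $f_1,f_2\in\mathcal F_h$,

$$|E\,\varepsilon_u\varepsilon_0f_1(X_u)f_2(X_0)|\le C\min(h^{-p},\sup|c_u|),\tag{7}$$

where $\sup|c_0|$ is read as $\infty$.

**Lemma 1.** *Let $k\ge1$ and $\epsilon>0$, and let $\nu$ be $\mu$ or $P_n-P_X$. Uniformly in $f\in\mathcal F_h$, sites $t$ and unit cubes $\mathcal Q$,*

$$\Big\|\frac1N\sum_{s\in\mathcal Q}|f(X_s-X_t)|\Big\|_k\le CV(h),\qquad \|\nu(f)\|_k\le CN^\epsilon V(h)^{1/2}.$$

*Proof.* Put $v=|T|V(h)$. By (C3), for any set $F$ of at most $k$ sites,

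$$\Lambda^{-d}\sum_{s\in\mathcal Q}E\{|f(X_s)|\mid X_F\}\le C\Lambda^{-d}\sum_{s\in\mathcal Q}\min\big(h^{-p},\min\{1,\operatorname{dist}(s,F')\}^{-Hp}\big)\le Cv.$$

Expand a $k$th power and apply this bound to one summation index at a time. Keeping $t$ in $F$ gives the first assertion. Since $E|f(X_s)|\le C$, the same argument gives

$$E\Big(\Lambda^{-d}\sum_{s\in\mathcal Q}|f(X_s)|\Big)^k\le Cv^{k-1}.$$

Inserting the factors $|\varepsilon_s|$ costs at most $CN^\epsilon$, by (C1).

Partition $\mathcal D$ by $O(|T|)$ unit cubes. Then $\nu(f)$ is $\Lambda^d/N$ times a sum of centred cube averages. Expand its moment of order $2k$, and link two cubes if their distance is at most $\ell=N^\epsilon$. By Theorem A, each expectation factorizes over the connected clusters, up to $N^{-\infty}$. Clusters consisting of a single factor have mean zero, so only tuples with $j\le k$ clusters remain.

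There are at most $C|T|^j\ell^{2kd}$ such tuples. By Hölder's inequality each contributes at most $CN^{k\epsilon}v^{2k-j}$. Hence

$$E\nu(f)^{2k}\le CN^{C\epsilon}\sum_{j\le k}V(h)^{2k-j}\le CN^{C\epsilon}V(h)^k .$$

As $\epsilon$ is arbitrary, the proof is complete. ∎

The families of functions to which we apply Lemma 1 are Lipschitz in their parameters, with constants polynomial in $N$. A union bound over a fine grid therefore makes the resulting $\prec$-bounds simultaneous in $h\in I$, in $t\in\mathcal D$, and in $x$ in a fixed bounded set.

Fix a compact neighbourhood $U$ of the support of $w$ on which $g>0$. Put

$$\|f\|_{(h)}=\max_{i_1+\dots+i_p\le p}h^{i_1+\dots+i_p}\sup_U|\partial_1^{i_1}\cdots\partial_p^{i_p}f|.$$

The next lemma allows test functions that depend on the data.

**Lemma 2.** *For $\nu$ as in Lemma 1, simultaneously for $h\in I$,*

$$\sup\{|\nu(f)|:\ f\text{ smooth},\ \operatorname{supp}f\subset U,\ \|f\|_{(h)}\le1\}\prec V(h)^{1/2}.$$

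*Proof.* It suffices to consider $O(\log N)$ dyadic values of $h$. Take a smooth partition of unity $\psi_j$ at scale $h$, with $\psi_j$ supported in a cube $U_j$ of edge $2h$. For $y\in U_j$,

$$(f\psi_j)(y)=\int_{U_j}\mathrm I\{z\le y\}\,\partial_1\cdots\partial_p(f\psi_j)(z)\,dz,$$

where the inequality is coordinatewise. The supremum is thus at most

$$C\sum_j\int_{U_j}\big|\nu\big(h^{-p}\mathrm I\{y\in U_j,\ y\ge z\}\big)\big|\,dz .$$

The cubes meeting $U$ have bounded total volume. Apply Lemma 1 and Minkowski's inequality. ∎

**Lemma 3.** *Let $\bar Q$ be $Q-\Theta$ or $Q_b-\Theta_b$. For some $c>0$,*

$$\sup_{h\in I}|\bar Q(h)-\bar Q(h_+)|/V(h)=O_P(N^{-c}).$$

*Proof.* Let $J$ be $K*K$ or $K$, respectively, and put $D(h)=\bar Q(h)-\bar Q(h_+)$. Both $D(h)$ and $hD'(h)$ are centred quadratic forms with kernel $\Gamma(y,z)=\varphi(z)G(y-z)$. Here $G=J_h-J_{h_+}$ or $G=h\,\partial_hJ_h$, so that

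$$G\in\mathcal F_h,\qquad\int G=0,\qquad\int\|y\||G(y)|\,dy\le Ch_+.\tag{8}$$

We show that such a form has variance at most $N^{-c}V(h)^2$. Put $\ell=N^\epsilon$, with $\epsilon$ small.

*Pairs with $|s-t|\le\ell$.* Group these terms by the unit cube containing $t$. By Lemma 1, each group has $L_4$-norm at most $CN^{C\epsilon}V(h)/|T|$. Groups at distance greater than $5\ell$ have covariance $N^{-\infty}$. The variance of this part is therefore at most $CN^{C\epsilon}V(h)^2/|T|$.

*Pairs with $|s-t|>\ell$.* Expand the second moment over $(s,t)$ and $(s',t')$. By Fourier inversion, $\Gamma$ is an integral of products of bounded functions of $y$ and of $z$, with total weight $O(h^{-p})=O(N)$. Hence Theorem A factorizes expectations over groups of sites at distance at least $\ell/3$, up to $N^{-\infty}$.

If one site is farther than $\ell/3$ from the other three, the expectation is $N^{-\infty}$, because $E(\varepsilon_0\mid X_0)=0$. Otherwise the sites form two pairs, one containing $s$ and one containing $t$. Each pair has diameter at most $\ell/3$, and the pairs are at least $\ell/3$ apart.

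The second moment is thus bounded, up to $N^{-\infty}$, by two sums of the form $N^{-2}\sum_{|u|,|u'|\le\ell}|\mathcal I(u,u')|$, where

$$\mathcal I(u,u')=\int\Gamma(y,z)\Gamma'(y',z')\,c_u(dy,dy')\,c_{u'}(dz,dz').$$

Here $\Gamma'$ is $\Gamma$ or its transpose, and $c_u$ denotes the signed measure in (C4), now also for $u=0$. Its total variation is at most $E\varepsilon_0^2$.

Put $\theta=h_+^{1/(2a)}$. If $|u'|>\theta$, integrate first in $z$. By (8) and (C4) this gives $O(h_+\theta^{-a})$. Integrating $|\Gamma'|$ in $z'$, and then integrating against $|c_u|$, yields $|\mathcal I|\le Ch_+^{1/2}$. If $|u|>\theta$, argue in the same way with $y$ and $y'$. These terms contribute at most $C\ell^{2d}h_+^{1/2}/|T|^2$.

If $|u|,|u'|\le\theta$, then (7) gives $|\mathcal I|\le C\min(h^{-p},|u'|^{-Hp})$. These terms contribute at most

$$CV(h)\{N^{-1}+\theta^d/|T|\}\le CV(h)^2(h^p+\theta^d).$$

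By (1) and (3), the variance bound follows when $\epsilon$ is small enough. Finally,

$$\sup_{[h/2,h]}D^2\le C\int_{h/2}^h\{D(x)^2+x^2D'(x)^2\}\frac{dx}x .\tag{9}$$

Take expectations, divide by $V(h)^2$, and sum over the $O(\log N)$ dyadic intervals covering $I$. ∎

**Proof of Theorem 1.** Call a term *negligible* if it is $O_P(N^{-c}R(h))$ uniformly on $I$, for some $c>0$. Write $V=V(h)$, $R=R(h)$ and $\iota=h+V^{1/2}$. By (3), $\iota\le2N^{-\eta/2}$. Put

$$g_h=K_h*P_n,\qquad e_h=K_h*\mu,\qquad d_h(x)=\frac1N\sum_s\{r(X_s)-r(x)\}K_h(x-X_s).$$

Then $\Delta_h:=r_h-r=(d_h+e_h)/g_h$. Apply Lemma 1 to these kernels and their scaled derivatives, and apply Taylor's formula to the expectations. This gives

$$\|g_h-g\|_{(h)}\prec h^2+V^{1/2},\quad\|e_h\|_{(h)}\prec V^{1/2},\quad\|d_h-h^2gB\|_{(h)}\prec h^4+hV^{1/2}.$$

Consequently

$$\|\Delta_h-h^2B-e_h/g\|_{(h)}\prec\iota R^{1/2},\qquad\|\Delta_h\|_{(h)}\prec R^{1/2}.\tag{10}$$

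*The estimation error.* By (10), up to a negligible term,

$$\mathrm{ISE}(h)=\beta h^4+2h^2\int wBe_h+\int\varphi e_h^2 .$$

Put $Z_n=\mu(wB)$. Lemma 1, applied to $h^{-1}\{K_h*(wB)-wB\}$, gives $\int wBe_h-Z_n\prec hV^{1/2}$. Next,

$$\int\varphi e_h^2-Q(h)=\mu(f_h),\qquad f_h(x)=\int K_h(x-y)\{\varphi(y)-\varphi(x)\}e_h(y)\,dy .$$

We have $e_h\prec V^{1/2}$ on any fixed ball, and $e_h\prec h^{-p}$ everywhere. The rapid decay of $K$ and its derivatives then gives $\|f_h\|_{(h)}\prec hV^{1/2}$. It also gives $f_h\prec N^{-\infty}$ outside any fixed neighbourhood of the support of $w$. A smooth cutoff and Lemma 2 yield $\mu(f_h)\prec hV$. Thus, up to a negligible term,

$$\mathrm{ISE}(h)=\beta h^4+2h^2Z_n+Q(h).\tag{11}$$

Lemma 3 now proves (4), with $\zeta_n=Q(h_+)-\Theta(h_+)$. By Lemma 2 and (10), the difference $\mathrm{ASE}-\mathrm{ISE}=(P_n-P_X)(w\Delta_h^2)$ is negligible.

To bound $EZ_n^2$, use the Cauchy–Schwarz inequality for lags $|u|\le1$ and (C4) for larger lags. This gives $EZ_n^2\le C/|T|$. By (7), $E\int\varphi e_h^2\le CV$. The terms of $\Theta(h)$ also obey the bound in (7), so $|\Theta(h)|\le CV$. These constants do not depend on $I$, and Markov's inequality gives the assertion on $\zeta_n$.

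*The criterion.* Put

$$k_t=\frac1N\sum_{s:|s-t|\le b}K_h(X_s-X_t),\qquad l_t=\frac1N\sum_{s:|s-t|\le b}\varepsilon_sK_h(X_s-X_t).$$

By Lemma 1, $k_t\prec V$ and $l_t\prec V$. The same sum with $r(X_s)-r(X_t)$ in place of $\varepsilon_s$ is $\prec hV$. Remove these terms from the numerator and denominator of $\Delta_h(X_t)$. For $X_t\in U$ we obtain

$$r_{h,t}(X_t)-r(X_t)-\Delta_h(X_t)+l_t/g(X_t)\prec\iota V .$$

Hence, up to a negligible term,

$$\mathrm{CV}_b(h)=\frac1N\sum_tw(X_t)\varepsilon_t^2+\mathrm{ASE}(h)-2\mu(w\Delta_h)+\frac2N\sum_t\varphi(X_t)\varepsilon_tl_t .$$

By Lemma 2 and (10), $\mu(w\Delta_h)=h^2Z_n+\mu(\varphi e_h)$ up to a negligible term. Also

$$\mu(\varphi e_h)-\frac1N\sum_t\varphi(X_t)\varepsilon_tl_t=Q_b(h).$$

When (11) is inserted, the terms containing $Z_n$ cancel. Up to a negligible term and a term free of $h$, what remains is $\beta h^4+Q(h)-2Q_b(h)$. Lemma 3 gives (5). ∎

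**Proof of Theorem 2.** Since $Hp<d$, for small $\kappa>0$ we have

$$\Lambda^{-d}\sum_{0<|u|\le1}\min(|u|^{-Hp},h|u|^{-a})\le h^\kappa\Lambda^{-d}\sum_{0<|u|\le1}|u|^{-Hp-\kappa a}\le Ch^\kappa.\tag{12}$$

Each off-diagonal term of $\Theta$ or $\Theta_b$ has the form $\iint\varphi(z)J_h(y-z)c_u(y,z)\,dy\,dz$, with $J=K*K$ or $J=K$. Replace it by $\int\varphi(z)c_u(z,z)\,dz$. By (C4) and (12), the total error is $O(h^\kappa/|T|)$. The diagonal of $\Theta$ equals $A/(Nh^p)$. Therefore

$$L(h)=M(h)+\frac{s_n+O(h^\kappa)}{|T|},\qquad\Theta_b(h)=\frac{s_n'+O(h^\kappa)}{|T|},\tag{13}$$

where $s_n$ and $s_n'$ are bounded and free of $h$. Moreover, $R(h)\asymp M(h)+1/|T|$.

(i) Let $\tilde h$ be $\hat h_b$ or $h_{\rm opt}$. Compare it with $h^*$ in (5) or (13), respectively. This gives

$$0\le M(\tilde h)-M(h^*)=o_P(\rho_n).\tag{14}$$

As a function of $h^2$, $M$ has second derivative at least $2\beta$. Hence

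$$\beta(\tilde h^2-h^{*2})^2\le M(\tilde h)-M(h^*),$$

and so $(\tilde h^2-h^{*2})Z_n=o_P(\rho_n)$. By (4) and (13), $\mathrm{ISE}(\tilde h)=\mathrm{ISE}(h^*)+o_P(\rho_n)$ for both choices of $\tilde h$.

(ii) It remains to show that $\rho_n/\mathrm{ISE}(h^*)=O_P(1)$. We may argue along subsequences. If $|T|M(h^*)\to\infty$, then $V(h_+)=o(M(h^*))$, and (4) gives $\mathrm{ISE}(h^*)/\rho_n\to1$.

If $|T|M(h^*)$ is bounded, then (10) and Lemma 1 give

$$C\,\mathrm{ISE}(h^*)^{1/2}\ge\Big|\int\Delta_{h^*}fg\Big|=\Big|h^{*2}\!\int Bfg+\mu(f)\Big|+o_P(|T|^{-1/2}).$$

Apply Theorem B to the cube averages that make up $\mu(f)$. It shows that $\mu(f)$ is asymptotically normal, with variance of order $1/|T|$. So the right side exceeds $x|T|^{-1/2}$ with probability at least $1-Cx-o(1)$, as required.

(iii) Now $M(h^*)\le M(h_n)=o(1/|T|)$, so $M(\hat h_b)=o_P(1/|T|)$ by (14). Choose deterministic $a_n\in[h_-,h_n]$ such that $1/(Na_n^p)=o(1/|T|)$ and $P(\hat h_b\ge a_n)\to1$. Enlarge $U$ to contain $x$. By (10), it suffices to prove that

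$$\sup_{a_n\le h\le h_+}|e_h(x)-e_{h_+}(x)|=o_P(|T|^{-1/2}).$$

For $G$ satisfying (8), relations (7), (C4) and (12) give

$$E\mu(G(x-\cdot))^2\le C/(Nh^p)+Ch_+^\kappa/|T|.$$

Apply (9) and sum over dyadic intervals. The second moment of the supremum is at most

$$C/(Na_n^p)+Ch_+^\kappa\log N/|T|=o(1/|T|).\qquad∎$$

**Proof of Theorem 3.** Put $c_0=(2\pi)^{-p/2}\int w$. Given $X_0=z$, the increment $X_u-X_0$ is normal. As $u\to0$, its mean is $O(\|u\|^{2H}\|z\|)$ and its covariance matrix is $(1+o(1))\|u\|^{2H}$ times the identity. Let $J=K$ for $j=1$ and $J=K*K$ for $j=2$. As $u\to0$, $u\neq0$, uniformly in $h$,

$$E\,\varepsilon_u\varepsilon_0\varphi(X_0)J_h(X_u-X_0)=c_0\tau(jh^2+\|u\|^{2H})^{-p/2}(1+o(1)).\tag{15}$$

For fixed $\theta>0$, the lags $|u|>\theta$ contribute $O(1/|T|)$ to $\Theta$ and $\Theta_b$. By (2) and (3), this is $o(V(h))$ uniformly on $I$. Each lag $|u|\le1$ occurs $N(1+o(1))$ times. Letting $\theta\to0$, we find that $L$ and $\Theta_b$ differ by $o(V(h))$ from

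$$\tilde L(h)=\beta h^4+\frac{c_0}N\Big\{\sigma^2(2h^2)^{-p/2}+\tau\sum_{u\ne0}(2h^2+\|u\|^{2H})^{-p/2}\Big\},$$

$$\tilde\Theta_b(h)=\frac{c_0\tau}N\sum_{|u|>b}(h^2+\|u\|^{2H})^{-p/2}.$$

We have $\tilde L\asymp R$ and $\min_I\tilde L\asymp V(h^\circ)\asymp h^{\circ4}$. Also $V(h_+)=o(V(h^\circ))$ and $h^2|T|^{-1/2}=o(R(h))$. Theorem 1 therefore gives, uniformly on $I$,

$$\mathrm{ISE}=\tilde L\,(1+o_P(1)),\qquad \mathrm{CV}_b=C_n+\tilde L-2\tilde\Theta_b+o_P(\tilde L).\tag{16}$$

(i) Put $\bar b=\max(b,1/\Lambda)$. Then $\tilde\Theta_b\le C\bar b^{-Hq}/|T|$. Under (6) this is $o(V(h^\circ))$, and (16) proves optimality.

If (6) fails, pass to a subsequence on which $\bar b^H\le Ch^\circ$. Let $0<\epsilon<1/2$, and consider any $h\in I$ with $\tilde L(h)\le(1+\epsilon^2)\min_I\tilde L$. Then $h\asymp h^\circ$, so $(1\pm\epsilon)h\in I$ for large $n$.

Termwise differentiation gives $h^2|\tilde L''(h)|\le C\tilde L(h)$. Therefore

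$$\tilde L((1-\epsilon)h)+\tilde L((1+\epsilon)h)-2\tilde L(h)\le C\epsilon^2\tilde L(h).$$

Since $\tilde L((1+\epsilon)h)\ge\min_I\tilde L$, it follows that

$$\tilde L((1-\epsilon)h)-\tilde L(h)\le C\epsilon^2V(h^\circ).$$

On the other hand, $\bar b\le Ch^{1/H}$. So at least $c(\Lambda h^{1/H})^d$ lattice points satisfy $|u|>b$ and $|u|\asymp h^{1/H}$. Their contribution gives

$$-h\tilde\Theta_b'(h)\ge ch^{-q}/|T|\ge cV(h^\circ),$$

and the same bound holds throughout $[h/2,h]$. By (16), uniformly over the $h$ under consideration,

$$\mathrm{CV}_b((1-\epsilon)h)-\mathrm{CV}_b(h)\le\{C\epsilon^2-c\epsilon+o_P(1)\}V(h^\circ).$$

The constants do not depend on $\epsilon$. For a small fixed $\epsilon$, with probability tending to one, no such $h$ minimizes $\mathrm{CV}_b$. Thus $P\{\mathcal E_n(b)\ge1+\epsilon^2/2\}\to1$ along the subsequence.

Finally, $\Lambda^{-H}/h^\circ\asymp\min\{\omega_n^{1/(4+p)},\omega_n^{1/(4+q)}\}$. This gives the statement for $b=0$.

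(ii) Put $\lambda=\Lambda^Hh$, $\kappa_n=c_0\Lambda^{Hp}/N$ and $\beta_n=\beta\Lambda^{-4H}/\kappa_n$. Then $\beta_n\asymp\omega_n\to0$, and (16) becomes

$$\{\mathrm{CV}_0(h)-C_n\}/\kappa_n=\beta_n\lambda^4+\Psi(\lambda)+o_P(\beta_n\lambda^4+F(\lambda)).$$

The range of $\lambda$ eventually contains every compact subset of $(0,\infty)$. As $\lambda\to0$, we have $F\to\infty$ and $\Psi/F\to1$. As $\lambda\to\infty$, both $F$ and $\Psi$ tend to zero.

Moreover, $\Psi<0$ for large $\lambda$. Indeed, $2S_1-S_2\ge S_1\ge c\lambda^{-q}$ and $q<p$. So $\Psi$ attains a negative minimum on a compact set, and the displayed expansion forces $\Lambda^H\hat h_0$ to approach that set.

By (16), $\mathrm{ISE}(\hat h_0)\asymp\kappa_n\asymp\Lambda^{Hp-d}/|T|$ and $\mathrm{ISE}(h_{\rm opt})\asymp|T|^{-4/(4+q)}$, with probability tending to one. Their ratio has the stated order.

(iii) Take $h=\Lambda^{-H}$, and let $W_{ts}$, $s\ne t$, be the leave-one-out weights at $X_t$. Use Jensen's inequality and condition on $X$ to obtain

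$$E\,\mathrm{CV}_0(h)\le C\max_tE\sum_{s\ne t}W_{ts}\big[\{r(X_s)-r(X_t)\}^2+2\sigma^2-2\varrho(s-t)\big].$$

The sites with $|s-t|\le\theta$ contribute an amount that tends to zero with $\theta$, uniformly in $n$. This follows from the path continuity of $X$ and from $\tau=\sigma^2$.

For the other sites the bracket is bounded, and

$$E\sum_{s:|s-t|>\theta}K\Big(\frac{X_s-X_t}h\Big)\le C_\theta Nh^p\asymp|T|\Lambda^{d-Hp}\to0 .$$

The denominator of the weights is at least $K((X_{t'}-X_t)/h)$, where $t'$ is a lattice neighbour of $t$. This variable is bounded away from zero in probability, since $(X_{t'}-X_t)/h$ is tight. The total weight of the distant sites is at most one, so it tends to zero in mean, uniformly in $t$. Hence $E\,\mathrm{CV}_0(h)\to0$, and $\mathrm{CV}_0(\hat h)\to0$ in probability.

For every bandwidth, $|Y_t-r_h(X_t)|\le|Y_t-r_{h,t}(X_t)|$. By the triangle inequality,

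$$\Big|\mathrm{ASE}(\hat h)^{1/2}-\Big\{\frac1N\sum_tw(X_t)\varepsilon_t^2\Big\}^{1/2}\Big|\le \mathrm{CV}_0(\hat h)^{1/2}.$$

The average in braces has mean $\sigma^2\int wg$. By Theorem A, its variance is $O(1/|T|)$. ∎

**Proof of Theorem 4.** Put $z_n=\log|T|/|T|$. On $I$ we have $m(h)\asymp\log|T|$ and $R(h)\asymp M(h)+z_n$. Summing (15) with $Hp=d$ gives, for a constant $c_1>0$,

$$L(h)=M(h)+c_1m(h)/|T|+o(z_n),\qquad\Theta_0(h)=c_1m(h)/|T|+o(z_n).$$

Apply Theorem 1 on the larger interval $[h_-,N^{-\eta_0}]$. For small $\eta_0$ we have $V(N^{-\eta_0})\le(C\eta_0+o(1))z_n$. The constant in the bound for $\zeta_n$ does not depend on $\eta_0$. Letting $\eta_0\to0$, we obtain, uniformly on $I$,

$$\mathrm{ISE}(h)=L(h)(1+o_P(1)),$$

$$\mathrm{CV}_0(h)=C_n+M(h)-c_1m(h)/|T|+o_P(M(h)+z_n).$$

Suppose that $4H\gamma\le1$, and fix $\epsilon>0$. If $h>|T|^{-H\gamma+\epsilon}$, then $z_n=o(M(h))$. For smaller $h$, the ratio $m(h)/\log|T|$ is within $\epsilon+o(1)$ of $H\gamma$. Hence

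$$m(h)/|T|=H\gamma z_n+o(M(h)+z_n)$$

uniformly on $I$. So $\mathrm{CV}_0$ equals $L(1+o_P(1))$ up to a term free of $h$, and $\mathcal E_n(0)\to1$.

Suppose that $4H\gamma>1$. At $h=\Lambda^{-H}$ the function $m$ is maximal and $M=O(1/|T|)$. Comparison with this bandwidth gives $M(\hat h_0)=o_P(z_n)$ and $m(\hat h_0)/\log|T|\to H\gamma$. Thus $\mathrm{ISE}(\hat h_0)/z_n\to c_1H\gamma$.

At $h=|T|^{-1/4}$ we have $L/z_n\to c_1/4$. No bandwidth does better in the limit. Indeed, $L/z_n\to\infty$ for $h>|T|^{-1/4+\epsilon}$, while $m(h)\ge(1/4-\epsilon)\log|T|$ for smaller $h$. Therefore $\mathcal E_n(0)\to4H\gamma$.

For fixed $b>0$, (C4) gives $\Theta_b=O(1/|T|)=o(L)$. Then (5) proves optimality. ∎

## 4. Examples

**Example 1.** We check the assumptions in model (G). The spectral density $f$ of a coordinate of $X$ satisfies $f(\xi)\asymp(1+\|\xi\|)^{-d-2H}$.

Let $\psi$ be smooth and compactly supported, equal to one at $t$ and to zero on $F$. Apply the Cauchy–Schwarz inequality to the spectral representation of the prediction error. This gives

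$$\operatorname{var}(X_t^1\mid X^1_F)\ge c\Big(\int|\hat\psi|^2/f\Big)^{-1}.\tag{17}$$

A bump of width $\min\{1,\operatorname{dist}(t,F)\}$ proves (C3), with $F'=F$.

Next, multiply the covariance function by a smooth cutoff that equals one on $\{|u|\le\ell/2\}$ and is supported in $\{|u|<\ell\}$. Let $f_\ell$ be the corresponding spectral function. Linear combinations of values on two sets at distance at least $\ell$ have correlation at most $\sup|f-f_\ell|/f$. This is exponentially small, because the Matérn covariance and its derivatives decay exponentially away from the origin.

For Gaussian fields this correlation bounds the α-mixing coefficient (Kolmogorov and Rozanov, 1960). The coefficients of independent fields are subadditive (Bradley, 2005). So (C1) holds. The argument also shows that the errors may be any Matérn field plus a nugget effect.

The density $c_u$ is $\varrho(u)$ times the normal density of $(X_u,X_0)$. This gives (C4), with $a=H(p+1)$. Condition (C2) is immediate.

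Finally, take a nonzero nonnegative test function in Theorem 2(ii). All terms of its variance are nonnegative, and those with small lags are bounded below. The variance is therefore at least $c/|T|$.

**Example 2.** Let the coordinates of $X$ and the error be independent Gaussian fields with covariance $\exp(-\sum_i|u_i|)$. For $p=1$ and $d=1,2$ these are the fields simulated by Karácsony and Filzmoser (2010).

Here $H=1/2$, and $F'$ is the product of the coordinate projections of $F$. In (17), take a product bump. Give it width $\min\{1,\operatorname{dist}(t,F')\}$ in a coordinate where this distance is attained, and width one in the others. This proves (C3); the bound is the sectorial local nondeterminism of Khoshnevisan and Xiao (2007). The other conditions follow as in Example 1, with the cutoff applied to each factor.

Thus Theorem 2 applies whenever $p<2d$. In particular, it covers both simulated models at every polynomial infill rate.

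**Example 3.** Consider model (G) in the plane, with $H=1/2$ and $\Lambda\asymp|T|^\gamma$. Use the search intervals required by the theorems. Leave-one-out cross-validation is optimal for every $\gamma$ when $p\le3$. When $p=4$, it loses the factor $\max(1,2\gamma)$. For $p=5$, the orders are shown in Table 1.

*Table 1. Leave-one-out cross-validation for $d=2$, $H=1/2$, $p=5$.*

| Infill exponent | Selected bandwidth | Its error | Optimal error |
|---|---|---|---|
| $0<\gamma<2/5$ | $N^{-1/9}$ | $N^{-4/9}$ | $N^{-4/9}$ |
| $2/5<\gamma<2$ | $\lvert T\rvert^{-\gamma/2}$ | $\lvert T\rvert^{\gamma/2-1}$ | $\lvert T\rvert^{-4/5}$ |
| $\gamma>2$, no nugget, $\Lambda^{-1/2}$ searched | not determined | $\mathrm{ASE}\to\sigma^2\int wg$ | $\lvert T\rvert^{-4/5}$ |

For $\gamma\ge2/5$, with a search interval as in Theorem 3(i), deleting a neighbourhood of radius $b\le 1$ restores optimality if and only if $b|T|^{2/5}\to\infty$.
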